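\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\hR}{\widehat R}
\newcommand{\tR}{\widetilde R}
\newcommand{\Rep}{\mathsf S}

\title{Residual Repair: The Exact Price of Trend Error\\ in Two-Stage Time Series Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
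\maketitle

\begin{abstract}
Two-stage forecasters subtract an estimated covariate effect and pass the residuals to a temporal backbone. Existing guarantees multiply the first-stage error by the backbone's Lipschitz constant and the square root of its context length. We determine the unavoidable price, which involves neither. Suppose the oracle residuals have Fisher information $J$ per step and the trend has mean-square error $\delta$. The worst-case excess risk at lead $H$ then equals the largest value that $H\log(1+\sqrt{J\delta})$ nats of side information can have for the given loss, up to a remainder that vanishes as $J\to\infty$ with $J\delta$ fixed. For small errors this is $2H\sqrt{J\delta}$ under squared loss and $\sqrt{2H}(J\delta)^{1/4}$ under absolute loss. A wrapper attains the bound for every measurable backbone, without stationarity or mixing, even if the errors depend on the future. A wiretap code gives the matching lower bound. We also prove an end-to-end guarantee for in-sample residualization with an arbitrary first-stage learner.
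\end{abstract}

\section{Introduction}
A univariate forecaster can use covariates through residualization. Stage~I estimates a covariate-driven trend, Stage~II forecasts what remains, and the two predictions are added. Hopformer \citep{hop} follows this design. The central question of its analysis is how an error in Stage~I affects the final forecast.

\citet{hop} answer it for a $K$-Lipschitz backbone with context length $L$ and horizon $H$. A mean-square trend error $\delta$ raises the root risk by at most $(\sqrt H+K\sqrt L)\sqrt\delta$. This requires $\delta\ll1/(K^2L)$, although pretrained backbones have long contexts and no useful known Lipschitz constant. Their end-to-end theorem also requires separate training regions for the two stages, and they leave the in-sample and nonstationary cases open.

We ask how much accuracy is lost when Stage~II makes the best use of the estimated residuals. The answer depends on the noise in the series, measured by its Fisher information $J$ per step. For any signal observed in independent noise of scale $\sigma$, one can take $J\asymp\sigma^{-2}$. Let $\Phi(c)$ be the largest risk reduction that $c$ nats of side information can provide. The worst-case price of trend error is
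\begin{equation}\label{eq:law}
\Phi\bigl(H\log(1+\sqrt{J\delta})\bigr).
\end{equation}
Theorem~\ref{thm:upper} proves this as a finite-sample upper bound, with an explicit remainder, by wrapping an arbitrary backbone. Theorem~\ref{thm:exact} shows that no forecaster improves on it, including the constant, as $J\to\infty$. Theorem~\ref{thm:e2e} covers training both stages on the same observations.

Two observations remove the context length. First, the oracle residuals need not be recovered. It suffices to find a nearby path with the same \emph{law}, and such a correction costs only $\log(1+\sqrt{J\delta})$ nats per step to specify. Second, every input of a forecaster is also a target, so past losses identify a good correction.

\section{Related Work}
\paragraph{Stability of Forecasting Backbones}
The factor $K\sqrt L$ appears in \citet{hop} and in the analysis of input adapters by \citet{liang}. Randomized smoothing \citep{cohen,yoon} removes the Lipschitz assumption. Its certificates still scale with the Euclidean size of the whole context perturbation, here $\sqrt{L\delta}$. Our wrapper also uses Gaussian perturbations, but reweights them by past performance.

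\paragraph{Entropy and Optimal Transport}
Entropy, which is the optimal cumulative logarithmic loss, is Wasserstein continuous under regularity conditions \citep{ov,pw}. The expression $\log(1+\sqrt{J\delta})$ occurs in the dimensional HWI inequality \citep{eks}, and our use of added noise follows the proof of HWI by \citet{wu}. These results concern entropy and do not control the risk of a given backbone under another loss. General sequential problems are stable in the adapted Wasserstein distance, but its comparisons with the ordinary distance have constants that grow with the number of steps \citep{blanchet,ahp}. Our bounds are uniform in that number.

\paragraph{Aggregation and Coding}
The wrapper uses the aggregating algorithm of \citet{vovk}, with the reduction for delayed feedback of \citet{wo}. The function $\Phi$ is a worst-case form of the value of information \citep{strat}. The lower bound combines lossy source coding \citep{shannon} with wiretap coding \citep{wyner,lh}, using the random-coding estimate of \citet{hk}. These tools are established. Our contributions are the law~\eqref{eq:law}, its attainment for every backbone, its converse, and the in-sample guarantee.

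\section{Method}
\subsection{Setup and Overview}
\paragraph{Problem Formulation}
Let $Y_t$ be a target with covariates $Z_t$, and let $\widehat m$ estimate $m_\star(z)=\EE[Y_t\mid Z_t=z]$. The oracle and estimated residuals are
\[
R_t=Y_t-m_\star(Z_t),\qquad \hR_t=Y_t-\widehat m(Z_t).
\]
As in \citet{hop}, both are bounded, and we scale them to $[-1,1]$. Our upper bounds allow any other reference trend in place of $m_\star$.

Forecasts lie in a compact convex subset $\cA$ of a Euclidean space. The loss $\ell:\cA\times[-1,1]\to[0,B]$ is continuous, convex in the forecast, and $G$-Lipschitz in the target. This includes squared, absolute, and multi-quantile losses, for which residual risk equals end-to-end risk. For the first two we take $\cA=[-1,1]$, with $G=4$ and $G=1$ respectively.

Fix a lead $H\ge1$ and a set $\cT\subseteq\{1,\ldots,T\}$ of $n$ scored times. A \emph{backbone} $f$ is a family of measurable maps $f_t:\RR^T\to\cA$ such that $f_t(x)$ depends only on $x_{1:t-H}$. Maps defined on bounded inputs are extended by clipping. The risk and Bayes risk on a random path $X$ are
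\[
\cR(f;X)=\frac1n\sum_{t\in\cT}\EE\,\ell(f_t(X),X_t),\qquad \cR^*(X)=\inf_f\cR(f;X).
\]
Throughout, $\gamma_v=\mathcal N(0,vI_T)$, the vectors $\xi,\xi'$ are independent standard Gaussians, and logarithms are natural.

\paragraph{Value of Information}
For a random pair $(A,U)$ in $\cA\times[-1,1]$, put
\[
\gain(A,U)=\min_{a\in\cA}\EE\,\ell(a,U)-\EE\,\ell(A,U).
\]
Let $\Phi$ be the least concave majorant of $c\mapsto\sup\{\gain(A,U):I(A;U)\le c\}$ on $[0,\infty)$. It is nondecreasing, and Pinsker's inequality gives $0\le\Phi(c)\le B\sqrt{c/2}$. We call $\lambda\ge0$ \emph{tuned to} $c>0$ if it is a supergradient of $\Phi$ at $c$. In that case, every pair with finite mutual information satisfies
\begin{equation}\label{eq:tangent}
\gain(A,U)\le\Phi(c)-\lambda c+\lambda I(A;U).
\end{equation}

\subsection{Repair of a Frozen Backbone}
Given the observed path $y$, treat each correction $\theta\in\RR^T$ as an expert that advises $f_t(y+\theta)$. Split $\cT$ into its residue classes $\cT_1,\ldots,\cT_H$ modulo $H$. For a variance $v>0$, a temperature $\lambda>0$, and $t\in\cT_j$, define
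\begin{align*}
\pi_t(d\theta)&\propto\exp\Bigl\{-\frac1\lambda\sum_{s\in\cT_j,\,s<t}\ell(f_s(y+\theta),y_s)\Bigr\}\gamma_v(d\theta),\\
g_t(z)&=-\lambda\log\int e^{-\ell(f_t(y+\theta),z)/\lambda}\,\pi_t(d\theta).
\end{align*}
The \emph{repaired backbone} makes a measurable choice of
\begin{equation}\label{eq:repair}
(\Rep f)_t(y)\in\arg\min_{a\in\cA}\max_{|z|\le1}\{\ell(a,z)-g_t(z)\}.
\end{equation}
It uses only $y_{1:t-H}$ and evaluations of $f$. When $\lambda=0$, we set $g_t(z)=\min_a\ell(a,z)$, which gives a constant forecast.

For a time-invariant backbone with context $L$, take $n=L+H-1$ and $T=2n$, and score the last $n$ times. Any target can be placed at each of the $n$ scored positions of such a window. Let $\overline\Rep f$ be the average of the resulting $n$ forecasts. This is a time-invariant backbone with context $2L+H-2$.

\subsection{Adaptation on In-Sample Residuals}\label{sec:adapt}
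For inputs $x$ and targets $y$, define the free energy
\[
\Lambda_v(f;x,y)=-\frac\lambda n\sum_{j=1}^H\log\int\exp\Bigl\{-\frac1\lambda\sum_{t\in\cT_j}\ell(f_t(x+\theta),y_t)\Bigr\}\gamma_v(d\theta)\in[0,B].
\]
Given a noise scale $\tau$, write $\Lambda_f^{i,k}(y)=\EE_\xi\Lambda_{k\tau^2}(f;y+\sqrt i\,\tau\xi,y)$.

Let $\{f_w:w\in\Omega\}$ be a finite class with context $L$, fixed before training. Stage~I may use the entire training sample. From its in-sample residuals, take $M$ prespecified windows $\hR^{(1)},\ldots,\hR^{(M)}$ of length $2n$, separated by gaps of at least $d$. Stage~II returns an approximate minimizer $\widehat w$ of
\begin{equation}\label{eq:objective}
\widehat L(w)=\frac1M\sum_{b=1}^M\Lambda^{2,4}_{f_w}(\hR^{(b)})
\end{equation}
and deploys $\overline\Rep f_{\widehat w}$ with $v=6\tau^2$. The larger deployment variance protects against a backbone that relies on artifacts of the in-sample fit.

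\section{Theoretical Analysis}
\subsection{Setting}
For a random vector with density $p$ on $\RR^T$, let $\cJ=4\int\|\nabla\sqrt p\|^2$ be its Fisher information. It is infinite unless $\sqrt p$ has a square-integrable weak gradient.

\begin{assumption}[Noise and trend error]\label{ass}
The vectors $R,\hR\in[-1,1]^T$ satisfy $\cJ(R)\le TJ$ and $\EE\|\hR-R\|^2\le T\delta$, where $J,\delta>0$. Their joint law is otherwise arbitrary.
\end{assumption}

Let $N_t$ be i.i.d.\ with Fisher information $J_N$. If $R_t=X_t+N_t$ for any process $X$ independent of $N$, convexity of Fisher information allows $J=J_N$. If $R_t=\varphi_t(R_{1:t-1})+N_t$ with $K$-Lipschitz maps $\varphi_t$, the score is a sum of martingale differences, and one can take $J=(1+K^2)J_N$. Neither value depends on the memory of the process.

We use the quantities
\[
u=\sqrt{J\delta},\qquad \kappa=\log(1+u),\qquad \tau^2=\sqrt{\delta/J},\qquad
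r=\begin{cases}6u/\sqrt J&\text{for squared loss},\\ G(u+\sqrt{2u})/\sqrt J&\text{otherwise}.\end{cases}
\]
Note that $J\tau^2=\delta/\tau^2=u$. We state results for one series. The upper bounds extend by averaging to panels of such series with arbitrary cross-series dependence.

\begin{proposition}[Squared and absolute loss]\label{prop:phi}
Let $e(s)=\frac{1+s}2\log(1+s)+\frac{1-s}2\log(1-s)$. Let $\psi:[0,\log2]\to[0,1]$ be its inverse, and put $\psi(c)=1$ for $c>\log2$. Then $\Phi=\psi^2$ for squared loss and $\Phi=\psi$ for absolute loss. Moreover, $\min\{1,c/\log2\}\le\psi(c)^2\le2c$.
\end{proposition}

\subsection{Propagation of Trend Error}
\begin{theorem}[Propagation for every backbone]\label{thm:upper}
Under Assumption~\ref{ass}, take $v=\delta+2\tau^2$ and tune $\lambda$ to $H\kappa T/n$. Every backbone $f$ satisfies
\[
\cR(\Rep f;\hR)\le\cR(f;R)+\Phi(H\kappa T/n)+r\sqrt{T/n}.
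\]
In particular, when all times are scored, the excess risk is at most $\Phi(H\kappa)+r$.
\end{theorem}

\begin{corollary}[Finite context]\label{cor}
Let $(R_t,\hR_t)_{t\in\mathbb Z}$ be stationary, with windows of length $2(L+H-1)$ satisfying Assumption~\ref{ass}. With the same tuning, every time-invariant backbone with context $L$ satisfies
\[
\cR(\overline\Rep f;\hR)\le\cR(f;R)+\Phi(2H\kappa)+\sqrt2\,r.
\]
\end{corollary}

For squared loss summed over leads $1,\ldots,H$, as in \citet{hop}, the excess is therefore at most $2H(H+1)\sqrt{J\delta}+9H\sqrt\delta$. Any Stage~II that attains the Bayes risk on estimated residuals with context $2L+H-2$ inherits this bound.

An arbitrary backbone does need repair. Let $R_t\in[-\frac12,\frac12]$ be i.i.d.\ and centered, with finite Fisher information. The map $f(x)=\min\{1,(L^{-1/2}\sum_{j\le L}x_j-L^{1/4})_+\}$ is $1$-Lipschitz and asymptotically optimal for squared loss. On $\hR_t=R_t+2L^{-1/4}$ its excess risk tends to $1$, although $\delta\to0$. In contrast, a backbone trained to optimality with noise augmentation needs only one noisy evaluation per forecast.

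\begin{proposition}[One call to an optimal backbone]\label{prop:one}
Under Assumption~\ref{ass}, let $f^\tau_t(x)=\EE[R_t\mid (R+\tau\xi)_{1:t-H}=x_{1:t-H}]$. For squared loss and $n=T$,
\[
\frac1T\sum_{t=1}^T\EE\bigl(f_t^\tau(\hR+\tau\xi)-\hR_t\bigr)^2\le\cR^*(R)+4(1+\tau^2)H\sqrt{J\delta}+6\sqrt\delta.
\]
\end{proposition}

\subsection{The Exact Price}
Let $\cE_H(J,\delta)$ be the supremum of $\cR^*(\hR)-\cR^*(R)$ over all $T$ and all pairs satisfying Assumption~\ref{ass}, with all times scored. This loss is incurred even by a Stage~II that knows the law and has unlimited context.

\begin{theorem}[Exact price of trend error]\label{thm:exact}
\leavevmode
\begin{enumerate}
\item[(a)] For every admissible loss, lead $H$, and $u>0$,
\[
\lim_{J\to\infty}\cE_H(J,u^2/J)=\Phi\bigl(H\log(1+u)\bigr).
\]
\item[(b)] For squared and absolute loss,
\[
\lim_{J\to\infty}\ \sup_{\delta>0,\;H\ge1}\left|\frac{\cE_H(J,\delta)}{\Phi\bigl(H\log(1+\sqrt{J\delta})\bigr)}-1\right|=0.
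\]
\end{enumerate}
The lower bounds hold for stationary, geometrically $\beta$-mixing processes in which $R$ is a signal plus independent i.i.d.\ noise. In (b), one can also require $\EE[R_t\mid Z_t]=0$ and $\hR_t=R_t-\widehat m(Z_t)$, with a scalar covariate $Z_t$ and a linear $\widehat m$.
\end{theorem}

For each sufficiently large fixed $J$, the price as $\delta\to0$ is thus of order $\delta^{1/2}$ for squared loss and $\delta^{1/4}$ for absolute loss, which underlies MASE. Some noise assumption is necessary: at $\delta=1/J\to0$, the price tends to its largest possible value, $1$.

\subsection{End-to-End Guarantee}
\begin{theorem}[In-sample residualization]\label{thm:e2e}
Let $(Y_t,Z_t)$ be stationary with $\beta$-mixing coefficients $\beta(\cdot)$, and let $\cJ(R_{1:2n})\le2nJ$, where $n=L+H-1$. Let $\widehat m$ be any estimator whose expected mean-square error is at most $\delta$, both averaged over the Stage-II windows and on an independent stationary draw. Run Section~\ref{sec:adapt} with $\lambda$ tuned to $6Hu$, and suppose $\EE[\widehat L(\widehat w)-\min_w\widehat L(w)]\le\varepsilon_o$. The risk on an independent draw satisfies
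\[
\EE\,\cR(\overline\Rep f_{\widehat w};\hR)\le\min_{w\in\Omega}\cR(f_w;R)+\Phi(6Hu)+5r+B\sqrt{\frac{\log|\Omega|}{2M}}+2B(M-1)\beta(d)+\varepsilon_o.
\]
\end{theorem}

For squared loss, the two trend terms total at most $12H\sqrt{J\delta}+30\sqrt\delta$. No stability or complexity condition is imposed on Stage~I. For a LoRA adapter with $d_{\rm tr}$ parameters of $q$ bits each, $\log|\Omega|\le qd_{\rm tr}\log2$, which gives the same counting term as in \citet{hop}.

\section{Discussion and Conclusion}
A mean-square trend error $\delta$ acts, in the worst case, like the loss of $\log(1+\sqrt{J\delta})$ nats per step. This determines its effect for every admissible loss and lead, whatever the backbone's context length.

The results have three limits. The constant in Theorem~\ref{thm:exact} is exact only as $J\to\infty$. The Fisher information condition replaces the Lipschitz condition without being implied by it, and it excludes residuals with atoms. Finally, \eqref{eq:repair} and \eqref{eq:objective} modify Stage~II, use bounds on $J$ and $\delta$, and involve high-dimensional integrals. Outside Proposition~\ref{prop:one}, we make no claim of computational efficiency.

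\appendix
\section{Theory for the Repaired Forecaster}
\subsection{Standard Facts}
Write $h$ for differential entropy. Fisher information is convex in the law, so adding an independent vector cannot increase it. The de Bruijn identity and Stam's inequality \citep{dct} give
\[
\frac{d}{ds}h(R+\sqrt s\,\xi)=\frac12\cJ(R+\sqrt s\,\xi)\le\frac{T}{2(J^{-1}+s)}.
\]
Integrating yields
\begin{equation}\label{eq:stam}
h(R+\sqrt s\,\xi)-h(R)\le\tfrac T2\log(1+Js).
\end{equation}
If $V=R+\sqrt s\,\xi$ has density $p_V$, Tweedie's formula is $\EE[V-R\mid V]=-s\nabla\log p_V(V)$.

For bounded $\phi$, the Gibbs variational principle states that
\begin{equation}\label{eq:gibbs}
-\lambda\log\int e^{-\phi/\lambda}d\pi=\min_\rho\Bigl\{\int\phi\,d\rho+\lambda\KL(\rho\|\pi)\Bigr\}.
\end{equation}
Applying it in each residue class shows that, for every law $\rho$,
\begin{equation}\label{eq:free}
\Lambda_v(f;x,y)\le\int\frac1n\sum_{t\in\cT}\ell(f_t(x+\theta),y_t)\,\rho(d\theta)+\frac{H\lambda}n\KL(\rho\|\gamma_v).
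\end{equation}
This holds pathwise, so $\rho$ may depend on the entire path.

\subsection{Three Lemmas}
\begin{lemma}[Aggregation]\label{lem:agg}
If $\lambda$ is tuned to $c$, the minimax value in \eqref{eq:repair} is at most $\Phi(c)-\lambda c$. If also $\lambda>0$, every $y\in[-1,1]^T$ satisfies
\[
\frac1n\sum_{t\in\cT}\ell((\Rep f)_t(y),y_t)\le\Phi(c)-\lambda c+\Lambda_v(f;y,y).
\]
\end{lemma}
\begin{proof}
The set $\cA$ is compact and convex, and $\ell$ is continuous and convex in $a$. By the minimax theorem, the value equals $\sup_U\{\min_a\EE\ell(a,U)-\EE g_t(U)\}$ over finitely valued $U$.

Suppose $\lambda>0$. Given $U$, draw $\theta$ from the minimizer $\rho_U$ in the representation \eqref{eq:gibbs} of $g_t(U)$, and put $A=f_t(y+\theta)$. Then
\[
\EE g_t(U)=\EE\ell(A,U)+\lambda\EE\KL(\rho_U\|\pi_t)\ge\EE\ell(A,U)+\lambda I(A;U).
\]
If $\lambda=0$, take instead $A\in\arg\min_a\ell(a,U)$. In both cases \eqref{eq:tangent} gives the first claim. The terms $g_t(y_t)$ telescope within each residue class, and their total is $n\Lambda_v(f;y,y)$.
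\end{proof}

If $\lambda=0$, the lemma gives $\ell((\Rep f)_t,\hR_t)\le\Phi(c)+\ell(a,R_t)+G|\hR_t-R_t|$ for every $a$. Theorems~\ref{thm:upper} and~\ref{thm:e2e} then follow directly, and no adaptation is needed. We assume $\lambda>0$ below.

\begin{lemma}[Resampling]\label{lem:resample}
Let $\cJ(R)\le TJ$ and $V=R+\sqrt s\,\xi$. Given $V$, draw $\tR$ from $\Law(R\mid V)$, conditionally independently of all other variables. Then $(\tR,V)$ has the law of $(R,V)$, and the following hold.
\begin{enumerate}
\item[(a)] $\EE\KL(\Law(\tR-V\mid V)\|\gamma_s)\le\frac T2\log(1+Js)$.
\item[(b)] Put $\omega(s)=2s\sqrt J$ for squared loss and $\omega(s)=G\sqrt{2s}$ otherwise. Every backbone satisfies
\[
\frac1n\sum_{t\in\cT}\EE\ell(f_t(\tR),R_t)\le\cR(f;R)+\omega(s)\sqrt{T/n}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Given $V$, the density of $\tR-V$ relative to $\gamma_s$ is $x\mapsto p_R(V+x)/p_V(V)$. The expected divergence is therefore $h(V)-h(R)$, and \eqref{eq:stam} gives (a).

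With targets $\tR_t$, the left side of (b) would equal $\cR(f;R)$. Since
\[
\EE\|\tR-R\|^2=2\,\EE\|R-\EE[R\mid V]\|^2\le2Ts,
\]
Cauchy--Schwarz gives the general case. For squared loss, changing the target from $\tR_t$ to $R_t$ adds $2\EE[f_t(\tR)(\tR_t-R_t)]$. The vector $V-\tR$ is centered and independent of $\tR$. Hence
\begin{equation}\label{eq:cross}
\frac1n\sum_{t\in\cT}\EE[f_t(\tR)(\tR_t-R_t)]=\frac1n\sum_{t\in\cT}\EE[f_t(\tR)(V_t-R_t)]\le s\sqrt{JT/n}.
\end{equation}
For the inequality, condition on $V$ and use Tweedie's formula, $|f_t|\le1$, and $\cJ(V)\le TJ$.
\end{proof}

\begin{lemma}[Cost of a correction]\label{lem:cost}
Under Assumption~\ref{ass}, construct $\tR$ with $s=\tau^2$. Put $\theta=\tR-\hR$ and $\rho=\Law(\theta\mid R,\hR)$. Then $\EE\KL(\rho\|\gamma_{\delta+2\tau^2})\le T\kappa$.
\end{lemma}
\begin{proof}
Write $\theta=\theta_1+\theta_2$, with $\theta_1=V-\hR$ and $\theta_2=\tR-V$. Given $(R,\hR)$, the first term has law $\mathcal N(R-\hR,\tau^2I_T)$. Its expected divergence from $\gamma_{\delta+\tau^2}$ is
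\[
\frac T2\log\Bigl(1+\frac\delta{\tau^2}\Bigr)+\frac{\EE\|R-\hR\|^2-T\delta}{2(\delta+\tau^2)}\le\frac{T\kappa}2.
\]
Given $(R,\hR,\theta_1)$, the second term has expected divergence at most $T\kappa/2$ from $\gamma_{\tau^2}$, by Lemma~\ref{lem:resample}(a). Apply the chain rule to the pair and data processing to its sum.
\end{proof}

When $h(\hR)$ is finite, a change of variables gives $h(\hR)+h(\theta\mid\hR)=h(\tR)+h(\theta\mid\tR)\le h(R)+h(\theta)$. The lemma thus recovers the dimensional HWI inequality
\begin{equation}\label{eq:hwi}
h(\hR)-h(R)\le I(\theta;\hR)\le T\log(1+\sqrt{J\delta}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}
Put $c=H\kappa T/n$. Apply Lemma~\ref{lem:agg} to $y=\hR$, and then \eqref{eq:free} with the law $\rho$ of Lemma~\ref{lem:cost}. Taking expectations gives
\[
\cR(\Rep f;\hR)\le\Phi(c)-\lambda c+\frac{H\lambda T\kappa}n+\frac1n\sum_{t\in\cT}\EE\ell(f_t(\tR),\hR_t).
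\]
The two middle terms cancel. Replacing $\hR_t$ by $R_t$ costs at most $G\sqrt{\delta T/n}$. Lemma~\ref{lem:resample}(b) finishes the proof, because $G\sqrt\delta+\omega(\tau^2)=r$.

For the corollary, convexity and stationarity bound the risk of $\overline\Rep f$ by the risk of $\Rep f$ on one window, where $T/n=2$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:phi}}
Write $e(s)=\tilde e(s^2)$, where $\tilde e(x)=\sum_{j\ge1}x^j/(2j(2j-1))$. This function is increasing and convex, and satisfies $x/2\le\tilde e(x)\le x\log2$ on $[0,1]$. The bounds on $\psi^2$ follow, as does concavity of $\psi^2$ and $\psi$. Now suppose $I(A;U)\le c$.

\emph{Step 1 (squared loss).} Put $Q=\EE[U\mid A]$, so that the gain is at most $\operatorname{Var}Q$. Given $U$, draw a sign $S$ with mean $U$. Data processing, Jensen's inequality, and superadditivity of $\tilde e$ give
\[
c\ge I(A;S)=\EE\tilde e(Q^2)-\tilde e((\EE Q)^2)\ge\tilde e(\operatorname{Var}Q).
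\]
Thus the gain is at most $\psi(c)^2$.

\emph{Step 2 (absolute loss).} We have $|a-y|=\int_{-1}^1|\mathbf 1\{a>s\}-\mathbf 1\{y>s\}|\,ds$. At level $s$, a median of $U$ has error probability $p=\min\{\PP(U>s),\PP(U\le s)\}$. Let $p'$ be the error probability of $A$, and let $h_2$ be binary entropy. If $p'<p$, Fano's inequality and concavity give
\[
c\ge h_2(p)-h_2(p')\ge h_2(\tfrac12)-h_2(\tfrac12-(p-p'))=e(2(p-p')).
\]
Hence $p-p'\le\psi(c)/2$ at every level, and the gain is at most $\psi(c)$.

\emph{Step 3 (attainment).} Let $S,S'$ be uniform signs with $\EE SS'=\psi(c)$, so that $I(S;S')\le c$. The pairs $(\psi(c)S',S)$ and $(S',S)$ attain the two bounds. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:one}}
\emph{Step 1 (two information bounds).} Put $W=\hR+\tau\xi$, $V^0=R+\tau\xi$, and $V=V^0+\tau\xi'$. Resample $\tR$ from $V$ with $s=2\tau^2$, and set $\theta=\tR-W$. Convexity of divergence gives $\KL(\Law(W)\|\Law(V^0))\le Tu/2$.

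Given $(R,\hR,\xi)$, compare $V-W$ with $\gamma_{\tau^2}$ and then $\tR-V$ with $\gamma_{2\tau^2}$. As in Lemma~\ref{lem:cost}, this gives $I(\theta;W)\le Tu/2+Tu$.

\emph{Step 2 (conditional means).} Let $P$ be the law of a $[-1,1]$-valued variable plus independent $\mathcal N(0,\tau^2)$ noise. It is sub-Gaussian with variance proxy $1+\tau^2$. The squared difference between the means of any law $Q$ and of $P$ is therefore at most $2(1+\tau^2)\KL(Q\|P)$. Both $\Law(W_t\mid W_{1:t-H})$ and $\Law(V^0_t\mid V^0_{1:t-H})$ have the form of $P$.

Put $\mu_t=\EE[W_t\mid W_{1:t-H}]$ and $\mu_t'=\EE[W_t\mid W_{1:t-H},\theta]$. Data processing and the chain rule bound each lead-$H$ divergence by a sum of at most $H$ consecutive one-step divergences. Step~1 then gives
\[
\frac1T\sum_t\EE\bigl[(\mu_t'-\mu_t)^2+(\mu_t-f_t^\tau(W))^2\bigr]\le4(1+\tau^2)Hu.
\]

\emph{Step 3 (comparison).} For any backbone $f$, the forecast $f_t(\tR)$ is a function of $(W_{1:t-H},\theta)$. Orthogonality of conditional expectations yields
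\[
\frac1T\sum_t\EE(W_t-f_t^\tau(W))^2\le\frac1T\sum_t\EE(W_t-f_t(\tR))^2+4(1+\tau^2)Hu.
\]
The left side is the risk in the proposition plus $\tau^2$. On the right,
\[
\EE(W_t-f_t(\tR))^2\le\EE(\tR_t-f_t(\tR))^2+\tau^2+4\EE|\hR_t-R_t|+2\EE[f_t(\tR)(\tR_t-R_t-\tau\xi_t)].
\]
By symmetry of $\xi$ and $\xi'$, we have $2\EE[f_t(\tR)\tau\xi_t]=\EE[f_t(\tR)(V_t-R_t)]$. By \eqref{eq:cross}, the last term therefore averages to at most $2\tau^2\sqrt J=2\sqrt\delta$. Average over $t$ and take the infimum over $f$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:e2e}}
\emph{Step 1 (exchange inequality).} For all $y,y'\in[-1,1]^T$ and every backbone $f$,
\begin{equation}\label{eq:exchange}
\Lambda_f^{i,k+1}(y')\le\Lambda_f^{i+1,k}(y)+\frac{H\lambda\|y-y'\|^2}{2n\tau^2}+\frac{G\|y-y'\|}{\sqrt n}.
\end{equation}
Indeed, the last term pays for replacing the targets $y'$ by $y$. Next write $\gamma_{(k+1)\tau^2}=\gamma_{\tau^2}*\gamma_{k\tau^2}$. In each residue class, apply \eqref{eq:gibbs} to the first factor with $\rho=\mathcal N(y-y',\tau^2I_T)$. This gives
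\[
\Lambda_{(k+1)\tau^2}(f;x,y)\le\EE_{\xi'}\Lambda_{k\tau^2}(f;x+y-y'+\tau\xi',y)+\frac{H\lambda\|y-y'\|^2}{2n\tau^2}.
\]
Set $x=y'+\sqrt i\,\tau\xi$ and average to obtain \eqref{eq:exchange}.

The penalty does not depend on $f$, so the inequality applies to $f_{\widehat w}$. Since $T=2n$, each exchange between oracle and estimated residuals has expected cost at most $\eta=H\lambda u+G\sqrt{2\delta}$.

\emph{Step 2 (deployment).} Put $c=6Hu$ and $L_0(w)=\EE\Lambda^{1,5}_{f_w}(R_{1:2n})$. On an independent draw, convexity, Lemma~\ref{lem:agg}, and the exchange from $(0,6)$ to $(1,5)$ give
\[
\EE\,\cR(\overline\Rep f_{\widehat w};\hR)\le\Phi(c)-\lambda c+\EE L_0(\widehat w)+\eta.
\]

\emph{Step 3 (generalization).} Let $R^{(b)}$ be the oracle residuals on the training windows, and put $\widehat L_0(w)=M^{-1}\sum_b\Lambda^{1,5}_{f_w}(R^{(b)})$. This quantity does not involve $\widehat m$. The joint law of the windows is within total variation $(M-1)\beta(d)$ of the product of their marginals \citep{yu}. Hoeffding's maximal inequality under the product law gives
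\[
\EE\max_w\{L_0(w)-\widehat L_0(w)\}\le B\sqrt{\frac{\log|\Omega|}{2M}}+2B(M-1)\beta(d).
\]

\emph{Step 4 (training).} Fix $w\in\Omega$. Exchange from $(1,5)$ to $(2,4)$, use approximate minimization, and exchange from $(2,4)$ to $(3,3)$:
\[
\EE\widehat L_0(\widehat w)\le\EE\widehat L(\widehat w)+\eta\le\EE\widehat L(w)+\varepsilon_o+\eta\le\EE\Lambda_{f_w}^{3,3}(R_{1:2n})+\varepsilon_o+2\eta.
\]

\emph{Step 5 (resampling).} Apply \eqref{eq:free} with $x=V=R+\sqrt3\,\tau\xi$ and $\rho=\Law(\tR-V\mid V)$. Lemma~\ref{lem:resample} gives
\[
\EE\Lambda_{f_w}^{3,3}(R_{1:2n})\le\cR(f_w;R)+3H\lambda u+\sqrt2\,\omega(3\tau^2).
\]
In Steps 2--5, the information costs total $6H\lambda u=\lambda c$. The remaining trend terms total $3G\sqrt{2\delta}+\sqrt2\,\omega(3\tau^2)\le3\sqrt2\,r\le5r$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:exact}}
Theorem~\ref{thm:upper} gives $\cE_H\le\Phi(H\kappa)+r$. For the converse, we hide a description of the next block's large movements in the current block's small fluctuations. The description can be decoded from $R$. The trend error amplifies the noise enough to conceal it in $\hR$.

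Fix $\epsilon\in(0,1)$ and $u_0>0$, and let $0<u\le u_0$. In Steps 1--6, $J$ exceeds a threshold depending only on $(\epsilon,u_0)$. The symbol $n$ now denotes a code length, and $o(1)$ refers to $n\to\infty$ with all other parameters fixed.

\emph{Step 1 (two channels).} Choose a symmetric variable $N_0$ with variance $1$, $|N_0|\le c_0$, and $\cJ(N_0)\le1+\epsilon$. One is obtained by smoothly truncating the square root of a Gaussian density and rescaling. Put
\[
\sigma^2=\frac{1+\epsilon}J,\qquad \alpha=\frac u{1+\epsilon},\qquad N=\sigma N_0,\qquad X=\sqrt\sigma\,N_0',
\]
where $N_0'$ is an independent copy. Then $\cJ(N)\le J$ and $\alpha^2\sigma^2=\delta/(1+\epsilon)$. The channel outputs
\[
F=X+N,\qquad F'=X+(1+\alpha)N
\]
are bounded by $b=c_0(\sqrt\sigma+(1+u_0)\sigma)$, which tends to zero as $J\to\infty$. We assume $b<1/10$.

Let $I_1=I(X;F)$ and $I_2=I(X;F')$. Since $\cJ(F)\le(1+\epsilon)/\sigma$, inequality \eqref{eq:hwi} in one dimension gives
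\begin{equation}\label{eq:secrecy}
I_1-I_2=\log(1+\alpha)-\{h(F')-h(F)\}\ge\frac\kappa{1+\epsilon}-u\sqrt{2\sigma}>(1-\epsilon)\kappa.
\end{equation}
The last step holds for large $J$ because $u/\kappa$ is bounded on $(0,u_0]$.

\emph{Step 2 (source code).} A \emph{source} consists of two finitely valued pairs $(A,U)$ with weights $q$ and $1-q$. Its information, loss, and gain are the weighted averages. We require its information to be at most $(1-\epsilon)H\kappa$. We also require the values of $U$ to lie in $[-1+4b,1-4b]$, with distinct values more than $2b$ apart. Let $\overline{\gain}$ be its gain for the loss $\bar\ell(a,y)=\EE\ell(a,y+F)$.

A source block has $k$ independent symbols. The first $\lfloor qk\rfloor$ follow the first law of $U$, and the rest follow the second. Repeat each symbol $H$ times to obtain a block $\mathbf U$ of length $n=kH$. By \eqref{eq:secrecy}, we can fix $\varrho$ with $(1-\epsilon)\kappa<\varrho<I_1-I_2$.

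The source coding theorem \citep{shannon} states that, at any rate above $I(A;U)$, an i.i.d.\ finite source can be encoded with mean distortion at most $\EE\bar\ell(A,U)+o(1)$. Apply it to the two segments. We obtain a message $\mu(\mathbf U)$ with at most $e^{n\varrho}$ values. Its reconstruction $\mathbf A(\mu)\in\cA^n$ has expected average $\bar\ell$-loss at most that of the source plus $o(1)$.

\emph{Step 3 (wiretap code).} For each message $\mu$ and each $\nu\le D=\lceil e^{nI_2}\rceil$, independently draw a word $x(\mu,\nu)$ of $n$ i.i.d.\ copies of $X$. To send $\mu$, transmit $\pm x(\mu,\nu)$ with an independent uniform sign and index $\nu$. Let $\imath_1,\imath_2$ be the information densities of the two product channels. They are sums of integrable i.i.d.\ terms with means $I_1,I_2$.

For the first channel, fix $\zeta\in(\varrho+I_2,I_1)$. Decode any message having a signed word with $\imath_1>n\zeta$. The transmitted word passes with probability $1-o(1)$. Each signed word of another message passes with probability at most $e^{-n\zeta}$, by Markov's inequality. The decoding error probability $p_e$, averaged over the codebook, is thus $o(1)$.

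For the second channel, let $P_\mu$ be the output law for message $\mu$, and put
\[
\Delta=\EE_{\mathbf U}\KL\bigl(P_{\mu(\mathbf U)}\,\|\,\Law(F')^{\otimes n}\bigr).
\]
By convexity and symmetry, it suffices to bound this with the sign fixed. The likelihood ratio at $y$ is then $D^{-1}\sum_\nu e^{\imath_2(x(\mu,\nu);y)}$. Each untransmitted word contributes a term of conditional mean $1/D$. Jensen's inequality and the $L^1$ law of large numbers give
\[
\EE_{\rm code}\Delta\le\EE\log(1+e^{\imath_2}/D)\le\log2+\EE(\imath_2-nI_2)_+=o(n).
\]

\emph{Step 4 (stationary process).} Fix a codebook. Alternate data blocks of length $n$ with guard intervals. The guard lengths are i.i.d., take three consecutive integer values with positive probability, and have mean
\[
\bar g=\frac{n\,\EE|N|}{1-b}\le2\sigma n.
\]
For large $n$, all three lengths exceed $H$. The data blocks carry independent copies of $\mathbf U$. Each also carries a transmitted word $x$ for the message of the \emph{next} data block. With i.i.d.\ noise $N_t$ of density $p_N$, define
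\[
\begin{array}{lll}
\text{data slots:}&R_t=U_t+x_t+N_t,&Z_t=N_t;\\[2pt]
\text{guard slots:}&R_t=-(1-b)\operatorname{sign}(Z_t)+N_t,\quad&Z_t\text{ independent, with density }|z|p_N(z)/\EE|N|.
\end{array}
\]
Take the stationary version, and set $\hR_t=R_t+\alpha Z_t$.

Both processes lie in $[-1,1]$. Since $R$ is a signal plus independent noise, $\cJ(R_{1:T})\le TJ$ for every $T$. Guard slots have probability at most $2\sigma$, so for large $J$,
\[
\EE(\hR_t-R_t)^2\le\alpha^2\sigma^2(1+2c_0^2\sigma)\le\delta.
\]
The position in the cycle, guard length, current and next source blocks, and word indices form a finite irreducible Markov chain. It is aperiodic because the possible cycle lengths are consecutive. The pairs $(R_t,Z_t)$ are conditionally independent emissions of this chain, so they are geometrically $\beta$-mixing.

If the source symbols are centered, so is $U_t+x_t$. The measure $\EE[R_t;Z_t\in dz]$ then has density proportional to
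\[
n\,zp_N(z)-\bar g(1-b)\frac{zp_N(z)}{\EE|N|}=0.
\]
In that case we may take $Y_t=R_t$, $m_\star=0$, and $\widehat m(z)=-\alpha z$.

\emph{Step 5 (forecasting $R$).} Put $v_t=\min_a\EE\bar\ell(a,U_t)$ in a data slot and $v_t=\min_a\EE\ell(a,R_t)$ in a guard slot. Let $\bar v$ be the stationary mean of $v_t$.

Guard values satisfy $|R_t|\ge1-2b$, and data values satisfy $|R_t|\le1-3b$. A context of three cycles therefore locates the blocks. The spacing of the source values also separates $U_t$ from $x_t+N_t$.

Suppose the last observation lies in a data block. The backbone decodes the message from the preceding block. It predicts the appropriate coordinate of $\mathbf A(\mu)$ if the target lies in the current block. In all other cases it predicts the best constant for a guard slot. It misidentifies the target's slot type at most $H$ times per cycle.

Over the random codebook, $x_t+N_t$ has the law of $F$ and is independent of the current source block. Steps 2--3 and the renewal-reward theorem give
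\begin{equation}\label{eq:informed}
\EE_{\rm code}\limsup_{T\to\infty}\cR^*(R_{1:T})\le\bar v-\frac n{n+\bar g}\,\overline{\gain}+o(1).
\end{equation}

\emph{Step 6 (forecasting $\hR$).} Reveal the positions of all blocks to the forecaster, and condition on them. Let $P$ be the law of $\hR_{1:T}$. Let $P_0$ be the law obtained by replacing $x_t+(1+\alpha)N_t$ with independent copies of $F'$. Given all source blocks, the channel outputs in different blocks are independent. Hence $\KL(P\|P_0)\le(T/n+2)\Delta$.

Each source symbol lasts only $H$ steps, so $\hR_t$ is independent of $\hR_{1:t-H}$ under $P_0$. The loss $\ell_t$ of any backbone thus has conditional mean at least $v_t'=\min_a\EE_{P_0}\ell(a,\hR_t)$. Iterating Hoeffding's lemma within a residue class gives, for $s>0$,
\[
\log\EE_{P_0}\exp\Bigl\{s\sum_{t\in\cT_j}(v_t'-\ell_t)\Bigr\}\le\frac{s^2B^2|\cT_j|}8.
\]
Apply \eqref{eq:gibbs}, optimize $s$, and sum over the classes:
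\[
\sum_{t=1}^T(v_t'-\EE_P\ell_t)\le B\sqrt{HT\,\KL(P\|P_0)/2}.
\]
The Lipschitz condition shows that the stationary mean of $v_t'$ is at least $\bar v-G\sqrt\delta$. Therefore
\[
\liminf_{T\to\infty}\cR^*(\hR_{1:T})\ge\bar v-G\sqrt\delta-B\sqrt{H\Delta/(2n)}.
\]
Average over the codebook, subtract \eqref{eq:informed}, and use Step~3. Some codebook does at least as well as the average, and every codebook satisfies Step~4. Letting $n\to\infty$ gives, whenever $\overline{\gain}\ge0$,
\begin{equation}\label{eq:lower}
\cE_H(J,\delta)\ge\frac{\overline{\gain}}{1+2\sigma}-G\sqrt\delta.
\end{equation}
For negative gain this is trivial, since $\cE_H\ge0$.

\emph{Step 7 (part (a)).} Fix $u=u_0$. A concave majorant on a half-line is the supremum over two-point mixtures. Quantizing a pair cannot increase its mutual information, and $\ell$ is uniformly continuous. We can therefore choose two weighted, finitely valued pairs, independent of $J$, with targets in $(-1,1)$, information at most $(1-\epsilon)H\kappa$, and gain at least
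\[
\Phi((1-\epsilon)H\kappa)-\epsilon\ge(1-\epsilon)\Phi(H\kappa)-\epsilon.
\]
They form a source for all large $J$. As $J\to\infty$, the quantities $\sigma$, $\delta$, $r$, and $\sup|\bar\ell-\ell|\le Gb$ tend to zero. Use \eqref{eq:lower} and the upper bound, and then let $\epsilon\to0$.

\emph{Step 8 (part (b)).} First let $u\le u_0=1$. Proposition~\ref{prop:phi} and $\kappa\ge u\log2$ give $\Phi(H\kappa)\ge u$ for squared loss and $\Phi(H\kappa)\ge\sqrt u$ for absolute loss. In either case, both $r$ and $G\sqrt\delta$ are at most $6\Phi(H\kappa)/\sqrt J$.

Put $p=\psi((1-\epsilon)H\kappa)$. Let $S,S'$ be uniform signs with $\EE SS'=p$, and use the single centered source $U=(1-4b)S$.
\begin{itemize}
\item For squared loss, $A=(1-4b)pS'$ gives $\overline{\gain}=(1-4b)^2p^2$.
\item For absolute loss, take $A=(1-5b)S'$. Then $|U+F-A|=S(U+F-A)$, and zero is a median of $U+F$. Hence $\overline{\gain}=(1-5b)p$.
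\end{itemize}
In both cases $\overline{\gain}\ge(1-8b)(1-\epsilon)\Phi(H\kappa)$. Thus, uniformly over $u\le1$ and $H\ge1$,
\[
\frac{(1-8b)(1-\epsilon)}{1+2\sigma}-\frac6{\sqrt J}\le\frac{\cE_H(J,\delta)}{\Phi(H\kappa)}\le1+\frac6{\sqrt J}.
\]
For $u\ge1$ we have $\Phi(H\kappa)=1$. Monotonicity in $\delta$ and the zero forecast give $\cE_H(J,1/J)\le\cE_H(J,\delta)\le1$, so the same bounds hold. Let $J\to\infty$ and then $\epsilon\to0$. \hfill$\square$

\end{document}
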